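# The evidence of an overfitted mixture from a sum of squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwartz and Sen determined the leading constant in the evidence of a two-component binomial mixture when the data agree with one component. Their proof estimates a lattice sum over allocations by large deviations, a symbolic saddle-point expansion and four localization estimates. We prove the same theorem with one linear substitution and one application of dominated convergence. The χ² divergence of the mixture from the truth is a sum of squared moments, and its first two terms give both the limit of the rescaled integrand and a bound valid on the whole parameter space. The proof holds for any number of trials $m\ge2$ and any interior truth, and it extends to sampled data. The same identity gives their constants for naive Bayes models and contingency tables, without the step that rested on numerical evidence. We also derive their exact formula for $g$ components by counting equally likely tables.

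**Keywords:** marginal likelihood; binomial mixture; latent-class model; χ² divergence; singular learning theory.

## 1 Introduction

When a population is homogeneous, the Bayes factor against a second mixture component grows slowly. For binomial mixtures it grows as $cN^{1/4}$ in the sample size $N$, so the sample needed to reach given odds is proportional to $c^{-4}$. The exponent goes back to Yamazaki and Watanabe (2004). The constant was found by Schwartz and Sen (2026), hereafter SS, in their Theorem 7, of which their Theorem 6 is the symmetric case.

SS prove both exact and asymptotic results. We take Theorem 7 as their main theorem: it yields their sample-size law, and it has a long proof, whereas their exact formulas have short ones. Our purpose is to give it an elementary proof.

### 1.1 Known difficulties

Laplace's method does not apply directly. The likelihood is maximal on a ridge where the components coincide and on two boundary strata where one component is empty. These sets meet, and the Hessian transverse to the ridge is degenerate. Singular learning theory obtains the exponent by resolution of singularities (Watanabe, 2009), usually after replacing the Kullback–Leibler divergence by a comparable sum of squares (Lin, 2017; Watanabe and Watanabe, 2022). A comparison up to bounded factors loses the constant.

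SS instead expand the evidence as a two-dimensional lattice sum. They find its exponent by a Legendre transform and Stirling's formula, show that the exponent is flat along a line, and establish quartic transverse decay by symbolic computation. Four estimates then complete the proof: a bound off the ridge, a uniform local limit theorem, convergence of the transverse sums, and bounds at the ends of the ridge. This account follows their Section 5.1, which summarizes a supplement that we have not consulted. We know of no other proof.

### 1.2 Contributions and techniques

**The binomial constant (Section 3).** We keep the original three-dimensional integral. An exact formula for the χ² divergence bounds the rescaled integrand everywhere by one integrable function. The parameter space is therefore never subdivided, and none of the steps listed above is needed. The whole argument consists of Lemmas 1 and 2 and the proof of Theorem 1. It also gives the limit law of the Bayes factor for sampled data, which SS leave open.

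The ingredients have precedents. The orthogonal expansion in Lemma 2 is classical (Lancaster, 1958; Bahadur, 1961), and its binomial form appears in Kania et al. (2025, Appendix C.2). Mean and difference coordinates are used by Rusakov and Geiger (2005). The closest precedent is in SS themselves, who use the same rescaling and an integrable envelope for the Gaussian location mixture (their Proposition 1). There the envelope is local, it accompanies a Taylor normal form, and the boundary strata and the remaining region are estimated separately. Our observation is that for discrete data the χ² identity replaces all of these steps and retains the constant.

**Latent-class models (Section 4).** A different rescaling proves Theorems 9 and 10 of SS. They too use dominated convergence at the boundary, but must then show that the other strata are negligible. For naive Bayes that step relies on numerically determined decay orders. A global envelope removes it, and also covers the general tables and general numbers of features listed as open in their Section 7.2.

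**Any number of components (Section 5).** Independently of the rest, we obtain Theorem 4 of SS without expanding the likelihood, from the classical fact that a uniform prior makes all count vectors equally likely. Their Theorem 5 then follows by the regrouping they use. We do not revisit their harmonic-number formulas or their continuous examples.

### 1.3 Organization

Section 2 sets up the models and proves the two lemmas. Sections 3–5 follow the order above, and Section 6 describes the limits of the method. No result of SS is used in any proof.

## 2 Mixture models and their evidence

### 2.1 Models, notation, and conventions

An observation is a vector $y=(y_1,\dots,y_F)$ whose $f$th entry has $k_f\ge2$ states. A component is a list of probability vectors $\theta=(\theta_1,\dots,\theta_F)$ in $P=\prod_f\Delta_{k_f-1}$. The mixture and the truth are

$$p=\sigma\bigotimes_f\theta_f+(1-\sigma)\bigotimes_f\rho_f,\qquad q=\bigotimes_f q_f,$$

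where every entry of every $q_f$ is positive. Two models occur.

1. In the *binomial mixture* there are $F=m$ binary entries, with $\theta_f=(\theta,1-\theta)$, $\rho_f=(\rho,1-\rho)$ and $q_f=(\theta_0,1-\theta_0)$ for all $f$. The parameters $(\sigma,\theta,\rho)$ are uniform on $[0,1]^3$.
2. In the *latent-class model* $(\sigma,\theta,\rho)$ ranges over $[0,1]\times P\times P$. As in Section 5.4 of SS, each simplex carries Lebesgue measure in its first $k_f-1$ coordinates.

Put

$$S=-\sum_y q_y\log q_y,\qquad K(p)=\sum_y q_y\log\frac{q_y}{p_y},\qquad \chi^2(p)=\sum_y\frac{(p_y-q_y)^2}{q_y}.$$

The evidence of the expected counts $Nq$ is

$$Z_N=\int\prod_y p_y^{Nq_y}\,d\sigma\,d\theta\,d\rho=e^{-NS}\int e^{-NK(p)}\,d\sigma\,d\theta\,d\rho. \tag{2.1}$$

The counts need not be integers. In the binomial case, grouping the outcomes with $v$ failures gives exactly the integral of SS, with unscaled monomials and counts $N\binom mv\theta_0^{m-v}(1-\theta_0)^v$.

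### 2.2 The divergence as a sum of squares

The first lemma transfers bounds and limits from $\chi^2$ to $K$. The second computes $\chi^2$.

**Lemma 1** (Comparison). *Let $c=\frac12\min_yq_y^2$. Then $K(p)\ge c\,\chi^2(p)$ for every probability vector $p$. If $N\chi^2(p_N)\to L<\infty$, then $NK(p_N)\to L/2$.*

*Proof.* If some $p_y$ vanishes, then $K=\infty$ and the bound holds. Otherwise Taylor's theorem gives a point $r_y$ between $p_y$ and $q_y$ with

$$\log\frac{p_y}{q_y}=\frac{p_y-q_y}{q_y}-\frac{(p_y-q_y)^2}{2r_y^2}. \tag{2.2}$$

Multiply by $-q_y$ and sum. The linear terms cancel, leaving

$$K(p)=\frac12\sum_y\Big(\frac{q_y}{r_y}\Big)^2\,\frac{(p_y-q_y)^2}{q_y}.$$

The bound follows from $r_y\le1$. The limit follows because $p_N\to q$, and hence $r_y\to q_y$. □

Give $\mathbb R^{k_f}$ the inner product $\langle u,v\rangle=\sum_ju(j)v(j)/q_f(j)$, and give tensor products the product inner product. Then $\chi^2(p)=\|p-q\|^2$. For $A\subseteq\{1,\dots,F\}$ define

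$$T_A=\sigma\bigotimes_{f\in A}(\theta_f-q_f)+(1-\sigma)\bigotimes_{f\in A}(\rho_f-q_f).$$

**Lemma 2** (Orthogonal expansion). $\chi^2(p)=\sum_{A\ne\emptyset}\|T_A\|^2$.

*Proof.* Write $\theta_f=q_f+(\theta_f-q_f)$, do the same for $\rho_f$, and multiply out to get $p=\sum_AT_A\otimes\bigotimes_{f\notin A}q_f$. The term $A=\emptyset$ is $q$. Each $q_f$ is a unit vector orthogonal to every vector whose entries sum to zero. The terms are therefore mutually orthogonal, with norms $\|T_A\|$. □

For the binomial mixture put $\tau=\theta_0(1-\theta_0)$. Here $\theta_f-q_f=(\theta-\theta_0)(1,-1)$ and $\|(1,-1)\|^2=1/\tau$, so Lemma 2 reads

$$\chi^2(p)=\sum_{j=1}^mI_jM_j^2,\qquad I_j=\binom mj\tau^{-j},\qquad M_j=\sigma(\theta-\theta_0)^j+(1-\sigma)(\rho-\theta_0)^j. \tag{2.3}$$

## 3 The binomial mixture

Equation (2.3) suggests using the mean and the signed standard deviation of the mixing distribution as coordinates. We do this first for expected counts and then for sampled counts.

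### 3.1 The constant at every one-component truth

**Theorem 1** (Binomial mixture). *For every integer $m\ge2$ and every $\theta_0\in(0,1)$, as $N\to\infty$,*

$$\boxed{Z_N=\frac{\pi^{3/2}\,\Gamma(1/4)\,\theta_0(1-\theta_0)}{m^{3/4}(m-1)^{1/4}}\;N^{-3/4}\,e^{-NS}\,(1+o(1)),} \tag{3.1}$$

*where $S=-m[\theta_0\log\theta_0+(1-\theta_0)\log(1-\theta_0)]$.*

*Proof.* At fixed $\sigma\in(0,1)$ replace $(\theta,\rho)$ by

$$x=N^{1/2}\big(\sigma\theta+(1-\sigma)\rho-\theta_0\big),\qquad z=N^{1/4}\sqrt{\sigma(1-\sigma)}\,(\theta-\rho).$$

This affine map has Jacobian $N^{3/4}\sqrt{\sigma(1-\sigma)}$ in absolute value. Hence

$$N^{3/4}e^{NS}Z_N=\int_0^1\frac{d\sigma}{\sqrt{\sigma(1-\sigma)}}\iint_{\mathbb R^2}e^{-NK}\,dx\,dz, \tag{3.2}$$

where the integrand is taken to be zero when $(\theta,\rho)\notin[0,1]^2$. A second moment is the squared mean plus the variance, so $M_2=M_1^2+\sigma(1-\sigma)(\theta-\rho)^2$. Equation (2.3) becomes

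$$N\chi^2=I_1x^2+I_2\big(z^2+N^{-1/2}x^2\big)^2+N\sum_{j\ge3}I_jM_j^2. \tag{3.3}$$

*Bound.* The right side of (3.3) is at least $I_1x^2+I_2z^4$. By Lemma 1 the integrand of (3.2) is at most $e^{-c(I_1x^2+I_2z^4)}$, at every point and for every $N$. This function is integrable against $d\sigma\,dx\,dz/\sqrt{\sigma(1-\sigma)}$.

*Limit.* Fix $(\sigma,x,z)$. Then $\theta-\theta_0$ and $\rho-\theta_0$ are $O(N^{-1/4})$. So $(\theta,\rho)\in[0,1]^2$ for large $N$, and $NM_j^2=O(N^{1-j/2})\to0$ for $j\ge3$. By (3.3) and Lemma 1, $NK\to\frac12(I_1x^2+I_2z^4)$.

By dominated convergence, (3.2) tends to

$$\int_0^1\frac{d\sigma}{\sqrt{\sigma(1-\sigma)}}\int_{\mathbb R}e^{-I_1x^2/2}dx\int_{\mathbb R}e^{-I_2z^4/2}dz=\pi\cdot\Big(\frac{2\pi}{I_1}\Big)^{1/2}\cdot\frac{\Gamma(1/4)}2\Big(\frac2{I_2}\Big)^{1/4}.$$

Substituting $I_1=m/\tau$ and $I_2=m(m-1)/(2\tau^2)$ gives (3.1). □

At $m=4$ the constant is

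$$\frac{\pi^{3/2}\,\Gamma(1/4)}{2\sqrt2\cdot3^{1/4}}\,\theta_0(1-\theta_0)=\frac{\sqrt2\;3^{3/4}\pi^{3/2}\,\Gamma(1/4)}{12}\,\theta_0(1-\theta_0).$$

This is Theorem 7 of SS, without the restriction to rational $\theta_0$. Setting $\theta_0=\frac12$ and $N=16n$ gives their Theorem 6,

$$Z=\frac{\sqrt2\,\pi^{3/2}\,\Gamma(5/4)}{32\cdot3^{1/4}}\;n^{-3/4}\,2^{-64n}\,(1+o(1)).$$

The boundary strata and the ends of the ridge needed no separate treatment. They lie inside the domain of (3.2), and the integrability of $1/\sqrt{\sigma(1-\sigma)}$ accounts for them.

### 3.2 The Bayes factor for sampled data

Random counts add a linear term to the exponent, which the same envelope absorbs. Let $\mathrm{BF}_N$ be the evidence of one binomial component with a uniform prior, divided by the evidence of the mixture.

**Proposition 1** (Limit law). *Let $m\ge2$. For $N$ independent observations from $\mathrm{Bin}(m,\theta_0)$,*

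$$N^{-1/4}\,\mathrm{BF}_N\ \longrightarrow\ \frac{I_2^{1/4}}{\pi\int_{\mathbb R}e^{\zeta t^2-t^4/2}\,dt} \tag{3.4}$$

*in distribution, where $\zeta$ is standard normal. For expected counts the limit holds with $\zeta=0$.*

*Proof.* Write the counts as $U=Nq+\sqrt N\eta_N$. By the central limit theorem and Skorokhod's representation we may assume that $\eta_N\to\eta$ almost surely. We argue along one such sequence; expected counts are the case $\eta_N=0$.

By (2.2), the log likelihood ratio $\ell=\sum_yU_y\log(p_y/q_y)$, when finite, equals

$$\ell=\sqrt N\,\langle\eta_N,p-q\rangle-\sum_y\frac{U_y(p_y-q_y)^2}{2r_y^2}.$$

For large $N$ we have $U_y\ge Nq_y/2$ for all $y$, and then

$$\ell\le\|\eta_N\|\sqrt{N\chi^2}-\tfrac c2N\chi^2\le\tfrac1c\|\eta_N\|^2-\tfrac c4\big(I_1x^2+I_2z^4\big).$$

This gives an integrable envelope for $e^\ell$.

Code a success as $y_f=1$ and a failure as $y_f=0$. Put $e_f=(y_f-\theta_0)/\tau$, $h_1=\sum_fe_f$ and $h_2=\sum_{f<f'}e_fe_{f'}$. At fixed $(\sigma,x,z)$ the expansion in Lemma 2 gives $\sqrt N(p/q-1)\to xh_1+z^2h_2$. Therefore

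$$\ell\to\big(G_1x-\tfrac12I_1x^2\big)+\big(G_2z^2-\tfrac12I_2z^4\big),\qquad G_j=\sum_y\eta_yh_j(y).$$

The one-component model is the slice $z=0$, with $d\theta=N^{-1/2}dx$. Apply dominated convergence to both evidences. The integrals over $x$ cancel in the ratio, leaving

$$N^{-1/4}\,\mathrm{BF}_N\to\Big(\pi\int_{\mathbb R}e^{G_2z^2-I_2z^4/2}\,dz\Big)^{-1}.$$

Under $q$ the function $h_2$ has mean zero and variance $I_2$, so for sampled data $\zeta=G_2/\sqrt{I_2}$ is standard normal. The substitution $t=I_2^{1/4}z$ gives (3.4). □

At $\zeta=0$ the limit is $\sqrt2\,(m(m-1))^{1/4}/(\pi\,\Gamma(1/4)\sqrt\tau)$. This recovers Corollary 2 and Eq. (6.2) of SS.

## 4 Latent-class models

For the models of this section the mass concentrates where one weight is of order $N^{-1/2}$. We therefore rescale the weight and leave the difference of the components unscaled. Write $\theta^*=(q_1,\dots,q_F)$ and $d=\sum_f(k_f-1)$, and set

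$$R(\delta)=\sum_{|A|\ge2}\ \prod_{f\in A}\|\delta_f\|^2.$$

### 4.1 The general constant

**Theorem 2** (Two latent classes). *Suppose that $F\ge3$, or that $F=2$ and $k_1,k_2\ge3$. Then $Z_N=C\,N^{-(d+1)/2}e^{-NS}(1+o(1))$, where*

$$C=(2\pi)^{(d+1)/2}\Big(\prod_{f,j}q_f(j)\Big)^{1/2}\int_P\frac{d\theta}{\sqrt{R(\theta-\theta^*)}}<\infty. \tag{4.1}$$

*Proof.* By label symmetry we may integrate over $\sigma\le\frac12$ and double the result. Put $w=\sigma\theta+(1-\sigma)\rho-\theta^*$, and use the coordinates

$$s=\sqrt N\,\sigma,\qquad x=\sqrt N\,w,\qquad\delta=\theta-\rho.$$

The Jacobian is $N^{(d+1)/2}$ in absolute value, so

$$N^{(d+1)/2}e^{NS}Z_N=2\int e^{-NK}\,ds\,dx\,d\delta.$$

Here $s>0$, $x\in\mathbb R^d$, and $\delta$ lies in the bounded set $B=P-P$. The integrand is zero unless $\sigma\le\frac12$ and $\theta,\rho\in P$.

*Bound.* We have

$$T_{\{f\}}=w_f,\qquad T_{\{f,f'\}}=w_f\otimes w_{f'}+\sigma(1-\sigma)\,\delta_f\otimes\delta_{f'}.$$

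By Lemma 2 each has norm at most $\chi=\sqrt{\chi^2(p)}$. Since $w$ is bounded and $1-\sigma\ge\frac12$, the triangle inequality bounds $\sigma\|\delta_f\|\|\delta_{f'}\|$ by a constant times $\chi$. Lemma 1 now gives $c'>0$, depending only on $q$, such that

$$NK\ge c'\big(\|x\|^2+s^2D(\delta)^2\big),\qquad\|x\|^2=\sum_f\|x_f\|^2,\qquad D(\delta)=\max_{f<f'}\|\delta_f\|\|\delta_{f'}\|.$$

The integral of the resulting envelope is a constant times $\int_Bd\delta/D(\delta)$. If $F\ge3$, this is finite because $D\ge(\|\delta_1\|\|\delta_2\|\|\delta_3\|)^{2/3}$ and $\|u\|^{-2/3}$ is locally integrable in every dimension. If $F=2$, it is finite because $D=\|\delta_1\|\|\delta_2\|$ and $\|u\|^{-1}$ is locally integrable in dimension at least two.

*Limit.* Fix $(s,x,\delta)$. Then $\sigma\to0$, $\theta\to\theta^*+\delta$ and $\rho-\theta^*=O(N^{-1/2})$. If $\theta^*+\delta\notin P$, the integrand is eventually zero, and the case $\theta^*+\delta\in\partial P$ has measure zero. In the remaining case the constraints eventually hold, and $\sqrt N\,T_A\to s\bigotimes_{f\in A}\delta_f$ for $|A|\ge2$. Lemmas 1 and 2 give

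$$NK\to\tfrac12\big(\|x\|^2+s^2R(\delta)\big).$$

Dominated convergence applies. The doubled integral over $s$ is $\sqrt{2\pi/R(\delta)}$. In our coordinates the form $\|x_f\|^2$ has matrix $\mathrm{diag}(1/q_f(j))_{j<k_f}+\mathbf 1\mathbf 1^{\mathsf T}/q_f(k_f)$, whose determinant is $1/\prod_jq_f(j)$. The integral over $x$ is thus $(2\pi)^{d/2}(\prod_{f,j}q_f(j))^{1/2}$, and (4.1) follows. □

### 4.2 Naive Bayes and 3×3 tables

For three binary features at the uniform truth, let $u_f=\|\theta_f-q_f\|=|2\theta_f(1)-1|$, which is uniform on $[0,1]$. Then $R=(u_1u_2u_3)^2(1+\sum_fu_f^{-2})$. With $E_1(t)=\int_t^\infty e^{-v}\,dv/v$, the identities

$$a^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-at}\,dt,\qquad\int_0^1e^{-t/u^2}\,\frac{du}u=\tfrac12E_1(t)$$

turn the integral in (4.1) into

$$J=\frac1{8\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t}E_1(t)^3\,dt.$$

Hence $Z_N\sim\frac12\pi^2J\,N^{-2}\,8^{-N}$, which is Theorem 9 of SS.

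For $3\times3$ tables at the uniform truth, $R=\|\delta_1\|^2\|\delta_2\|^2$, so the integral in (4.1) is the square of an integral over $\Delta_2$. This triangle is equilateral with inradius $1/\sqrt6$. Our norm is $\sqrt3$ times Euclidean length, and our measure is Euclidean area divided by $\sqrt3$. Polar coordinates about the center give

$$\int_{\Delta_2}\frac{d\theta_1}{\|\theta_1-q_1\|}=\frac13\cdot3\int_{-\pi/3}^{\pi/3}\frac{d\phi}{\sqrt6\,\cos\phi}=\sqrt{\tfrac23}\,\log(2+\sqrt3).$$

Hence $Z_N\sim\frac2{81}(2\pi)^{5/2}\log^2(2+\sqrt3)\,N^{-5/2}\,9^{-N}$, which is Theorem 10 of SS.

## 5 Any number of components

We turn to exact values for a mixture of $g$ distributions on $k$ states, each drawn from the uniform probability measure on $\Delta_{k-1}$. Let $Z_g(U)$ be the probability of a given sequence of $N\ge1$ observations with counts $U=(u_1,\dots,u_k)$.

Let $\mathrm{CT}_U(n)$ be the number of nonnegative integer tables with row sums $U$ and column sums $n$. Reading each row as a monomial shows that $\mathrm{CT}_U(n)$ is the coefficient of $z^n$ in the product of the complete homogeneous symmetric polynomials of degrees $u_1,\dots,u_k$. Among all $k$-row tables with column sums $n$, the fraction with row sums $U$ is

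$$Q(n)=\mathrm{CT}_U(n)\Big/\prod_a\binom{n_a+k-1}{k-1}.$$

Write $(a)_j=a(a+1)\cdots(a+j-1)$.

**Theorem 3** (Theorems 4 and 5 of SS). *With uniform mixing weights,*

$$Z_g(U)=\frac{\prod_vu_v!}{N!}\binom{N+g-1}{g-1}^{-1}\sum_{\substack{n_1+\dots+n_g=N\\ n_a\ge0}}Q(n). \tag{5.1}$$

*With $\mathrm{Dir}(\alpha/g,\dots,\alpha/g)$ weights, $Z_g(U)$ is a polynomial in $1/g$ of degree less than $N$. At $1/g=0$ it equals the Dirichlet process evidence,*

$$\frac{\prod_vu_v!}{(\alpha)_N}\sum_{t=1}^N\frac{\alpha^t}{t!}\sum_{\substack{n_1+\dots+n_t=N\\ n_i\ge1}}\frac{Q(n)}{n_1\cdots n_t}. \tag{5.2}$$

*Proof.* The counts of $j$ draws from a uniformly chosen distribution on $k$ states are uniform on their $\binom{j+k-1}{k-1}$ possible values. This is the Dirichlet integral, and for $k=2$ it is due to Bayes (1763). Condition on the assignment of observations to components, with sizes $n$. The state-by-component table has independent uniform columns, so its row sums equal $U$ with probability $Q(n)$. All sequences with counts $U$ are equally likely, so

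$$Z_g(U)=\frac{\prod_vu_v!}{N!}\;\mathbb E\,Q(n).$$

With uniform weights, $n$ is itself uniform by the same fact. This proves (5.1).

Empty components do not affect $Q$, so we may instead average over set partitions of the observations. With $\mathrm{Dir}(\alpha/g,\dots,\alpha/g)$ weights, a partition with block sizes $n_1,\dots,n_t$ has probability

$$\frac{g(g-1)\cdots(g-t+1)}{(\alpha)_N}\prod_i(\alpha/g)_{n_i}=\frac{\alpha^t}{(\alpha)_N}\prod_{j=1}^{t-1}\Big(1-\frac jg\Big)\prod_i\Big(1+\frac\alpha g\Big)_{n_i-1}.$$

This has degree $(t-1)+(N-t)=N-1$ in $1/g$. Its constant term, $\alpha^t\prod_i(n_i-1)!/(\alpha)_N$, is the partition law of the Dirichlet process (Antoniak, 1974). There are $N!/\prod_in_i!$ ordered partitions with sizes $n$, and each partition has $t!$ orderings. Summing gives (5.2). □

## 6 Discussion

The asymptotic proofs use two properties of the truth. It is positive on a finite sample space, which makes the comparison in Lemma 1 global. It is also a product distribution, which makes the expansion in Lemma 2 orthogonal. Given these, the ridge and the boundary regimes differ only in which coordinates are rescaled.

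Several cases fall outside the argument. For Gaussian components the bound of Lemma 1 fails globally. For $2\times k$ tables the integral in (4.1) diverges, so the rescaling of Section 4 has no finite limit. With three or more components Lemma 2 still holds, with one term in $T_A$ for each component. We do not know whether a single substitution then yields an integrable envelope.

## References

C. E. Antoniak, "Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems," Ann. Statist. **2** (1974) 1152–1174.

R. R. Bahadur, "A representation of the joint distribution of responses to n dichotomous items," in *Studies in Item Analysis and Prediction*, H. Solomon, ed., Stanford University Press (1961) 158–168.

T. Bayes, "An essay towards solving a problem in the doctrine of chances," Phil. Trans. R. Soc. Lond. **53** (1763) 370–418.

L. Kania, L. Wasserman and S. Balakrishnan, "Testing random effects for binomial data," arXiv:2504.13977 (2025).

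H. O. Lancaster, "The structure of bivariate distributions," Ann. Math. Statist. **29** (1958) 719–736.

S. Lin, "Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals," J. Algebraic Statistics **8** (2017), arXiv:1003.5338.

D. Rusakov and D. Geiger, "Asymptotic model selection for naive Bayesian networks," J. Mach. Learn. Res. **6** (2005) 1–35.

M. D. Schwartz and S. Sen, "Exact Bayesian evidence for mixture models: from two components to infinity," preprint, September 26, 2026.

S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

T. Watanabe and S. Watanabe, "Asymptotic behavior of Bayesian generalization error in multinomial mixtures," arXiv:2203.06884 (2022).

K. Yamazaki and S. Watanabe, "Newton diagram and stochastic complexity in mixture of binomial distributions," in *Algorithmic Learning Theory*, Lecture Notes in Computer Science **3244** (2004) 350–364.
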